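# Multi-step inertia accelerates hard thresholding with relaxed sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang, Zhang, Zheng and Duan proved linear convergence of hard thresholding with two inertial terms. Their condition forces $\delta_{3k}<0.311$, and their rate bound is no better than the one known without inertia. We show that the iteration is accelerated when more inertial terms are used and more entries are kept. Let $120/121\le\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. Suppose that $s\ge k+100k/(1-\delta)^2$ entries are kept and that $\delta_{2s+k}\le\delta$. With $O(\sqrt\kappa)$ explicit constant coefficients, $k$-sparse signals are recovered stably at the rate $1-c/(\sqrt\kappa\ln\kappa)$, against $1-\Theta(1/\kappa)$ without inertia. This order is sharp, including the logarithm: for large $\kappa$, $k\ge(1-\delta)^{-1/2}$ and $s=O(\kappa^2k)$, no number of inertial terms with constant coefficients gives a better order in the worst case over matrices, signals and initial points. In the same worst-case sense, the order $\kappa^2k$ of $s$ is necessary.

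**Keywords.** Compressed sensing; Hard thresholding; Multi-step inertia; Restricted isometry property; Convergence rate.

**2020 MSC.** 65K05, 90C26, 94A12.

## 1. Introduction

### 1.1. Research background

Hard thresholding is a basic tool for recovering a sparse signal from few linear measurements. Its iterations are cheap, but many are needed when the measurement matrix is poorly conditioned on sparse vectors.

For unconstrained least squares with condition number $\kappa$, Polyak's inertial term [12] reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$. Thresholding interferes with this mechanism, since each change of support produces a jump which the inertial term carries forward. This paper determines how much of Polyak's gain survives.

### 1.2. Problem model and solutions

Let $y=Ax+v$, where $A\in\mathbb R^{m\times n}$, the signal $x$ is $k$-sparse or nearly so, and $v$ is noise. The usual recovery model is

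$$\min\|Az-y\|_2^2\quad\text{subject to}\quad\|z\|_0\le k.\tag{1.1}$$

Thresholding methods which keep exactly $k$ entries are analyzed under a fixed upper bound on a restricted isometry constant (RIC). Following Jain, Tewari and Kar [7], we keep $s\ge k$ entries, so that the RIC may approach one. A final thresholding gives a feasible point of (1.1).

### 1.3. Algorithms

The methods considered here have the form

$$x^{p+1}=\mathscr H_s\Big(x^p+\alpha A^T(y-Ax^p)+\sum_{j=1}^q\beta_j(x^{p+1-j}-x^{p-j})\Big),\tag{1.2}$$

where $\mathscr H_s$ keeps $s$ entries of largest modulus. Put $\eta=(\sqrt5+1)/2$.

For $s=k$ and $q=0$, this is iterative hard thresholding (IHT) [2]. Zhao and Luo [16] proved that it converges at the rate $\eta\delta_{3k}$ when $\delta_{3k}<1/\eta\approx0.618$. Sun, Zhou, Zhao and Meng [13] reached the same RIC bound for $q=1$.

Hu et al. [6] introduced the case $q=2$, called A$^2$IHT. Their Theorem 3.2 gives

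$$\|x_S-x^p\|_2\le C_1\tau^{p-1}+C_2\|v'\|_2,\tag{1.3}$$

where $x_S$ is a best $k$-term approximation of $x$ and $v'=y-Ax_S$. Its hypotheses imply $\delta_{3k}<0.311$ and $\tau\ge1.83\,\eta\delta_{3k}$, so it does not establish acceleration. On experimental grounds, those authors suggest that further inertial terms may help.

Now let $\delta_{2s+k}\le\delta$ and $\kappa=(1+\delta)/(1-\delta)$. For $s\ge32\kappa^2k$, IHT converges at the rate $1-c/\kappa$ [7]. Khanna and Kyrillidis [8] analyzed a momentum variant and left open when momentum improves the dependence on $\kappa$. Liang, Fadili and Peyré [10] studied multi-step inertia for nonconvex problems and obtained local linear rates. Zhou, Yuan and Feng [17] report an improved dependence on $\kappa$ for a stochastic heavy-ball method on quadratic losses. We do not use that statement; Example 4.3 shows that (1.2) with Polyak's parameters need not converge from arbitrary initial points, even for arbitrarily large $s/k$.

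We prove an estimate of the form (1.3) for the iteration (1.2), with explicit coefficients, under

$$\tfrac{120}{121}\le\delta<1,\qquad \delta_{2s+k}\le\delta,\qquad s\ge k+\frac{100k}{(1-\delta)^2}.$$

It uses $q\le2/\sqrt{1-\delta}$ inertial terms and has

$$\tau\le1-\frac{\sqrt{1-\delta}}{112\ln(1/(1-\delta))}.$$

In this range of $\delta$, the condition on $s$ is weaker than that of [7]. Section 4 proves matching worst-case lower bounds for (1.2) as $\delta\to1$. The order of $s$ cannot be reduced. For $s$ of this order and $k\ge(1-\delta)^{-1/2}$, the order of $1-\tau$ cannot be increased by any choice of $q$ or of constant coefficients.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm. The complement of an index set $S$ is $\bar S$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The set $\mathscr L_k(z)$ indexes $k$ entries of largest modulus, with ties broken arbitrarily, and $\mathscr H_k(z)=z_{\mathscr L_k(z)}$. We put $\Delta=I-A^TA$ and $\varepsilon=1-\delta$.

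For $f\in\ell^2(\mathbb Z)$, let $(\nabla f)_j=f_j-f_{j-1}$ and $\hat f(\omega)=\sum_jf_je^{\mathrm ij\omega}$. In Section 3, $\int$ means $\frac1{2\pi}\int_{-\pi}^\pi d\omega$, and

$$\zeta=e^{\mathrm i\omega},\qquad t=|1-\zeta|.$$

Thus $\|\nabla f\|^2=\int t^2|\hat f|^2$.

### 2.2. Definition and lemmas

**Definition 2.1.** The RIC $\delta_r$ of $A$ is the least number such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta_r\|z\|^2$ for every $r$-sparse $z$.

Equivalently, $\delta_r$ is the largest norm of a principal submatrix of $\Delta$ of order at most $r$. This gives the following standard fact.

**Lemma 2.2.** [3] *If $|\operatorname{supp}z\cup\operatorname{supp}z'|\le r$, then $|\langle\Delta z,z'\rangle|\le\delta_r\|z\|\|z'\|$.*

The next lemma bounds the discarded entries by means of the coordinates which enter or leave the support.

**Lemma 2.3.** *Let $|S|=k<s$, $\vartheta=\sqrt{k/(s-k)}$, $w=\mathscr H_s(u)$ and $r=u-w$. Let $w'$ be $s$-sparse, and let $E$ be the set of $i\notin S$ for which exactly one of $w_i,w_i'$ is zero. Then*

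$$\|r_S\|\le\vartheta\|w_{\bar S}\|,\qquad 2|\langle r_{\bar S},w'\rangle|\le\|(w-w')_E\|^2+\vartheta^2\|w_{\bar S}\|^2.$$

*Proof.* We may assume $r\ne0$. Then $w$ has exactly $s$ nonzero entries; let $h$ be their least modulus. We have $\|r\|_\infty\le h$ and $(s-k)h^2\le\|w_{\bar S}\|^2$, which proves the first bound.

Split $E$ into $E_1$, where $w_i\neq0$, and $E_0$, where $w_i=0$. Then

$$|E_0|\le|\operatorname{supp}w'\setminus\operatorname{supp}w|\le|\operatorname{supp}w\setminus\operatorname{supp}w'|\le|E_1|+k.$$

Only $E_0$ contributes to $\langle r_{\bar S},w'\rangle$. Hence

$$2|\langle r_{\bar S},w'\rangle|\le h^2|E_0|+\|w'_{E_0}\|^2\le\|w_{E_1}\|^2+\|w'_{E_0}\|^2+kh^2,$$

and the second bound follows. □

## 3. Main Results

### 3.1. Algorithms

**Algorithm 3.1** The $q$-step inertial hard thresholding algorithm (A$^q$IHT)

Step 1. Input $(A,y,s)$, parameters $\alpha>0$ and $\beta_1,\dots,\beta_q\in\mathbb R$, and $s$-sparse points $x^{-q},\dots,x^0$.

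Step 2. Compute

$$u^p=x^p+\alpha A^T(y-Ax^p)+\sum_{j=1}^q\beta_j(x^{p+1-j}-x^{p-j}).\tag{3.1}$$

Step 3. Set $x^{p+1}=\mathscr H_s(u^p)$ and return to Step 2.

The inertial sum costs $O(qs)$ operations and needs no further products with $A$. To choose the parameters, take an integer $\ell\ge1$ and a number $\delta\in(0,1)$ such that

$$(N+\ell)^2(1-\delta)\le1,\qquad\text{where }N=10\lceil\log_4(2\ell)\rceil.\tag{3.2}$$

Define $\tau>0$ and $b_1,\dots,b_\ell$ by

$$\tau^2=1-\frac{(N+\ell)(1-\delta)}{4N},\qquad b_j=\frac N{(N+j-1)(N+j)},\tag{3.3}$$

and set

$$q=2\ell+1,\qquad\alpha=\tfrac12,\qquad\beta_1=-\tfrac12,\qquad\beta_{2j}=\beta_{2j+1}=\tfrac34\tau^{2j}b_j.\tag{3.4}$$

The weights $b_j$ have sum close to one, which makes the friction small. Their slow decay supplies enough damping to absorb changes of support.

### 3.2. Lemmas

Throughout this section, (3.2) is assumed, and we write

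$$R=\tau^2,\quad\mu=1-R,\quad\varphi=\frac N{N+\ell},\quad B(\zeta)=\sum_{j=1}^\ell b_j\zeta^j,\quad a(\omega)=1-\operatorname{Re}B(e^{\mathrm i\omega}).$$

Note that $\mu\varphi=\varepsilon/4$ and $B(1)=1-\varphi$.

**Lemma 3.1.** *We have*

$$a\ge\frac N{N+\min\{1/t,\ell\}}\ge\varphi,\qquad\sum_{j=1}^\ell jb_j\le M:=\frac{N^2}7.$$

*Proof.* Let $\nu=\min\{1/t,\ell\}$. The Dirichlet kernel formula gives $\sum_{j=1}^i\cos j\omega\le\min\{i,\nu\}$ for $i\le\ell$. With $b_{\ell+1}=0$, summation by parts yields

$$\operatorname{Re}B\le\sum_{i=1}^\ell(b_i-b_{i+1})\min\{i,\nu\}.$$

As a function of $\nu\in[0,\ell]$, the right side is linear between consecutive integers and equals $\nu/(N+\nu)$ at integers. By concavity it is at most $\nu/(N+\nu)$. This proves the first claim.

For the second, $jb_j\le N/(N+j)$, so

$$\sum_jjb_j\le N\ln(1+\ell/N)\le N\ln(2\ell)\le\tfrac{\ln4}{10}N^2\le M.\qquad\square$$

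The main step is the following inequality for the increments of a sequence next to its zeros.

**Lemma 3.2.** *Let $f\in\ell^2(\mathbb Z)$ be real and vanish for all sufficiently negative indices. Let $E$ be the set of $j$ for which exactly one of $f_{j-1},f_j$ is zero. Then*

$$\sum_{j\in E}(f_j-f_{j-1})^2\le\frac54\int a\,t^2|\hat f|^2.$$

*Proof.* To each finite maximal run $\{i,\dots,j-1\}$ on which $f\ne0$, associate the block $\{i,\dots,j\}$. An infinite run is its own block. The blocks are disjoint, $E$ is the set of their endpoints, and $d=\nabla f$ has sum zero on every finite block.

For real $w\in\ell^2$, form $\tilde w$ by subtracting from $w$ its mean on each finite block, and put $Tw=\tilde w_E$. The map $T$ is linear, $Td=d_E$, and

$$\|Tw\|\le\|\tilde w\|\le\|w\|.\tag{3.5}$$

On a finite block $\{i,\dots,j\}$ there is $c$ with $\tilde w_c\tilde w_{c+1}\le0$. For this $c$,

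$$\tilde w_c^2+\tilde w_{c+1}^2\le|w_{c+1}-w_c|(|\tilde w_c|+|\tilde w_{c+1}|).$$

Telescoping the squares from $c$ to $i$ and from $c+1$ to $j$ gives

$$\tilde w_i^2+\tilde w_j^2\le\sum_{l=i+1}^j|w_l-w_{l-1}|(|\tilde w_l|+|\tilde w_{l-1}|).$$

On an infinite block the same bound holds for the single endpoint, because $w_l\to0$. Summing over the blocks, we obtain the Agmon-type inequality

$$\|Tw\|^2\le2\|w\|\|\nabla w\|\le\int\frac{h^2+t^2}h|\hat w|^2\qquad(h>0).\tag{3.6}$$

Let $J=N/10$, so that $4^J\ge2\ell$, and let $h_i=4^{1-i}$ for $1\le i\le J$. Define

$$\psi_0=1,\qquad\psi_i=\frac1{4J}\frac{h_i}{h_i^2+t^2},\qquad\psi=\sum_{i=0}^J\psi_i.$$

If $h_i/2\le t\le2h_i$, then $h_i/(h_i^2+t^2)\ge2/(5t)$. If $t\le h_J/2$, then $h_J/(h_J^2+t^2)\ge4^J/5\ge2\ell/5$. These cases cover $0\le t\le2$. By Lemma 3.1,

$$\psi\ge1+\min\{1/t,\ell\}/N\ge1/a.$$

Put $c_0=1$ and $c_i=1/(4J)$ for $i\ge1$. By (3.5) and (3.6), $\|Tw\|^2\le c_i\int|\hat w|^2/\psi_i$ for every $i$. Write $d=\sum_id^{(i)}$, where the real sequence $d^{(i)}$ has Fourier transform $(\psi_i/\psi)\hat d$. The triangle and Cauchy–Schwarz inequalities give

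$$\|Td\|^2\le\Big(\sum_ic_i\Big)\sum_i\int\frac{\psi_i}{\psi^2}|\hat d|^2=\frac54\int\frac{|\hat d|^2}\psi\le\frac54\int a\,t^2|\hat f|^2.\qquad\square$$

The inertial part of the iteration is described by the polynomial

$$K(\zeta)=1-\frac\zeta{2R}-\frac34B(\zeta)\Big(1-\frac\zeta R\Big)=\frac14\Big(1+\frac\zeta R\Big)+\frac34\big(1-B(\zeta)\big)\Big(1-\frac\zeta R\Big).\tag{3.7}$$

**Lemma 3.3.** *For $|\zeta|=1$,*

$$\operatorname{Re}\big[(1-R\bar\zeta)K(\zeta)\big]-\frac{\mu\delta}{2\tau}\ge\frac58at^2+\varphi\Big(\frac{t^2}{18}+\frac65\mu^2\Big).\tag{3.8}$$

*Proof.* Put $h=1/R-R$. From (3.2) and $N\ge10$, we have

$$\mu M\le\varphi/28,\qquad\mu\le\varphi/400,\qquad1/R\le1.01,\qquad h\le2.01\mu.$$

Use the last expression in (3.7). For its first term,

$$\operatorname{Re}[(1-R\bar\zeta)(1+\zeta/R)]=h-ht^2/2.$$

Since $1+\tau^2\ge2\tau$,

$$\frac h4-\frac{\mu\delta}{2\tau}=\frac\mu2\Big(\frac{1+\tau^2}{2\tau^2}-\frac\delta\tau\Big)\ge\frac{\mu\varepsilon}2=2\varphi\mu^2.$$

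For the second term, $(1-R\bar\zeta)(1-\zeta/R)$ has real part at least $t^2-\mu^2/R$ and imaginary part $-h\sin\omega$. Also $|\operatorname{Im}B|\le M|\sin\omega|$ and $\sin^2\omega\le t^2$. Therefore

$$\operatorname{Re}[(1-R\bar\zeta)(1-\zeta/R)(1-B)]\ge at^2-\mu^2a/R-hMt^2.$$

Finally, $1-\cos j\omega\le jt$ gives $a\le\varphi+Mt$, whence $\mu^2a\le\varphi\mu^2+\varphi(t^2+\mu^2)/56$. The left side of (3.8) is thus at least

$$\frac34at^2-\Big(\frac{2.01}{3200}+\frac{3.03}{224}+\frac{6.03}{112}\Big)\varphi t^2+\Big(2-\frac{3.03\cdot57}{224}\Big)\varphi\mu^2.$$

The first bracket is below $0.069<\frac18-\frac1{18}$, and the second exceeds $\frac65$. Since $a\ge\varphi$, (3.8) follows. □

### 3.3. Analysis of A$^q$IHT

We test the exponentially weighted error equation against a multiplier, in the spirit of integral quadratic constraints [9]. The multiplier treats even and odd iterates separately, a device familiar from second-order linear iterations [4].

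**Theorem 3.4.** *Let $\ell$ and $\delta$ satisfy (3.2), and choose the parameters by (3.3) and (3.4). Suppose that*

$$s\ge k+\frac{100k}{(1-\delta)^2},\qquad\delta_{2s+k}\le\delta.\tag{3.9}$$

*Let $y=Ax+v$, $S=\mathscr L_k(x)$ and $v'=v+Ax_{\bar S}$. Then, for any $s$-sparse initial points and all $p\ge1$, A$^q$IHT satisfies*

$$\|x_S-x^p\|\le48\sqrt{\frac{q+1}{1-\delta}}\;e_0\,\tau^p+\frac{204}{1-\delta}\|v'\|,\tag{3.10}$$

*where $e_0=\max_{-q\le j\le0}\|x_S-x^j\|$.*

*Proof.* Fix $P\ge1$. Put $z^p=\tau^{-p}(x^p-x_S)$ for $-q\le p\le P$, and $z^p=0$ for $p<-q$. Let $(Uz)^p=z^{p-2}$, and define

$$g^p=(K(U)z)^p-\frac1{2\tau}\Delta z^{p-1},\qquad w^p=z^p-Rz^{p-2}.$$

With $r^p=\tau^{-p}(u^{p-1}-x^p)$, equations (3.1) and (3.4) become

$$g^p=-r^p+\tfrac12\tau^{-p}A^Tv'\qquad(1\le p\le P).\tag{3.11}$$

First, we extend $z$ beyond $P$. Let $\Omega=S\cup\operatorname{supp}x^P\cup\operatorname{supp}x^{P-1}$. For $p>P$, define $z^p$ by

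$$\operatorname{supp}z^p\subseteq\Omega,\qquad(g^p)_\Omega=0.$$

This is possible because $K(0)=1$. For these $p$, the vector $w^p$ is supported in $\Omega$, so $\langle g^p,w^p\rangle=0$.

The extension is square summable. Indeed, diagonalizing the principal submatrix of $\Delta$ on $\Omega$ gives scalar recurrences with delay polynomials $K(\xi^2)-\lambda\xi/(2\tau)$, where $|\lambda|\le\delta$. On $|\xi|=1$ we have $\operatorname{Re}[(1-R\bar\xi^2)\xi]=\mu\operatorname{Re}\xi$. By Lemma 3.3, the function

$$\frac{K(\xi^2)-\lambda\xi/(2\tau)}{1-R\xi^2}$$

has positive real part on the unit circle, and hence on the closed disc. The delay polynomials therefore have no zeros there, and $z^p$ decays geometrically.

Second, we bound $Q=\sum_{p\in\mathbb Z}\langle g^p,w^p\rangle$ from below. Let $E_p$ be the set of coordinates at which exactly one of $z^p,z^{p-2}$ vanishes. Put

$$X^2=\sum_p\|z^p\|^2,\qquad V^2=\sum_p\|w^p\|^2,\qquad D=\sum_p\|(z^p-z^{p-2})_{E_p}\|^2.$$

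Any two consecutive vectors $z^{p-1},z^p$ have joint support of size at most $2s+k$. By the symmetry of $\Delta$ and Lemma 2.2,

$$\sum_p\langle\Delta z^{p-1},w^p\rangle=\mu\sum_p\langle\Delta z^{p-1},z^p\rangle\le\mu\delta X^2.$$

Apply Parseval's identity and Lemmas 3.3 and 3.2 to each of the scalar sequences $(z_i^{2j})_j$ and $(z_i^{2j+1})_j$, and add. Since $|1-R\zeta|^2\le t^2+\mu^2$, we obtain

$$Q\ge\frac D2+\varphi\Big(\frac{V^2}{18}+1.1\mu^2X^2\Big).\tag{3.12}$$

Third, we bound $Q$ from above. The terms with $p<-q$ or $p>P$ vanish. For $p\le0$ we have $\|z^p\|\le e_0$, and the moduli of the coefficients of $K$ sum to less than $3.1$. With Lemma 2.2, this shows that each term with $-q\le p\le0$ is at most $8e_0^2$.

Let $1\le p\le P$. On $\bar S$, the vectors $r^p$ and $z^p$ have disjoint supports. Lemma 2.3, applied to $\tau^{-p}u^{p-1}$ and $\tau^{2-p}x^{p-2}$, gives

$$-\langle r^p,w^p\rangle\le\vartheta\|z^p\|\|w^p\|+\tfrac12\|(z^p-z^{p-2})_{E_p}\|^2+\tfrac12\vartheta^2\|z^p\|^2.$$

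Moreover, $w^p$ is $(2s+k)$-sparse, so $\|Aw^p\|\le\sqrt2\|w^p\|$. Using (3.11) and $\sum_{p=1}^P\tau^{-2p}\le\tau^{-2P}/\mu$, we find

$$Q\le8(q+1)e_0^2+\frac D2+\vartheta XV+\frac{\vartheta^2X^2}2+\frac{\tau^{-P}\|v'\|V}{\sqrt{2\mu}}.\tag{3.13}$$

Finally, (3.9) gives $\vartheta\le\varepsilon/10=\frac25\mu\varphi$. Hence

$$\vartheta XV+\tfrac12\vartheta^2X^2\le\varphi\big(V^2/25+1.08\mu^2X^2\big).$$

The term $D/2$ cancels between (3.12) and (3.13), and $\frac1{18}-\frac1{25}>\frac1{72}$. It follows that

$$\frac{\varphi V^2}{72}\le8(q+1)e_0^2+\frac{\tau^{-P}\|v'\|V}{\sqrt{2\mu}},$$

and therefore

$$V\le24\sqrt{\frac{q+1}\varphi}\,e_0+\frac{51\,\tau^{-P}\|v'\|}{\varphi\sqrt\mu}.$$

Since $z^P=\sum_{j\ge0}R^jw^{P-2j}$, we have $\|z^P\|\le V/\sqrt\mu$. Multiplying by $\tau^P$ and using $\mu\varphi=\varepsilon/4$ proves (3.10) for $p=P$. □

In the range (3.2), $q$ inertial terms thus give a value of $1-\tau$ of order $(1-\delta)q/\ln q$. The largest admissible $q$ yields the following bound.

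**Corollary 3.5.** *Let $120/121\le\delta<1$, assume (3.9), and use (3.4) with the largest $\ell$ satisfying (3.2). Then (3.10) holds with*

$$q\le\frac2{\sqrt{1-\delta}},\qquad\tau\le1-\frac{\sqrt{1-\delta}}{112\ln(1/(1-\delta))}.$$

*Proof.* The value $\ell=1$ is admissible, and (3.2) gives the bound on $q$. Increasing $\ell$ by one increases $N+\ell$ by at most $11\le N+\ell$. Maximality therefore gives $N+\ell\ge1/(2\sqrt\varepsilon)$. Also

$$N\le10+10\log_4(2/\sqrt\varepsilon)\le7\ln(1/\varepsilon).$$

Now use $1-\tau\ge\mu/2=(N+\ell)\varepsilon/(8N)$. □

For exact measurements of a $k$-sparse signal, the error is at most $\epsilon e_0$ after $O(\sqrt\kappa\,\ln\kappa\,\ln(\kappa/\epsilon))$ iterations, for $0<\epsilon<1$. If a $k$-sparse output is required, one may return $\mathscr H_k(x^p)$, since $\|x_S-\mathscr H_k(x^p)\|\le\eta\|x_S-x^p\|$ by [16, Lemma 2.2].

## 4. Worst-Case Signal Recovery Examples

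In this section $q$, $\alpha>0$ and $\beta_1,\dots,\beta_q\in\mathbb R$ are arbitrary. Given $1\le k\le s$ and $\delta\in(0,1)$, define the worst-case rate

$$\tau_*=\sup\ \limsup_{p\to\infty}\|x^p-x\|^{1/p}.$$

The supremum is over matrices of all sizes with $\delta_{2s+k}\le\delta$, all $k$-sparse $x$ with $y=Ax$, and all runs of A$^q$IHT from $s$-sparse initial points. The examples below use square matrices whose RICs of every order are at most $\delta$.

### 4.1. The number of retained entries

Put $Y(z)=(z-1)(1-\sum_j\beta_jz^{-j})$. The next lemma is a form of the gain-margin argument for unconstrained quadratics [14, 15].

**Lemma 4.1.** *Suppose that $\tau_*\le e^{-\varrho}$ with $\varrho>0$. Then $\alpha\delta\le2$. Moreover, there is an analytic function $\Phi$ on $\operatorname{Re}\sigma>-\varrho$, real on the real axis, such that*

$$\operatorname{Re}\Phi>0,\qquad Y(e^\sigma)+\alpha=\alpha\delta\cosh\Phi(\sigma),\tag{4.1}$$

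*and $\Phi(\sigma)-\sigma$ is bounded on $\operatorname{Re}\sigma\ge0$.*

*Proof.* Suppose that $Y(z)+\alpha\lambda=0$ for some $z\ne0$ and $\lambda\in[1-\delta,1+\delta]$. Take $A=\sqrt\lambda I$ and $x=0$. Then $x^p=(\operatorname{Re}z^p,0,\dots,0)$ is a run of the algorithm, so $|z|\le\tau_*$.

Thus $(Y+\alpha)/(\alpha\delta)$ omits $[-1,1]$ on $|z|>e^{-\varrho}$. By the inverse Joukowski map, it equals $(f+1/f)/2$ for a unique analytic $f$ with $|f|>1$. The function $f(z)/z$ has no zeros and tends to $2/(\alpha\delta)$ at infinity.

The maximum principle for $z/f(z)$ on $|z|\ge1$ gives $\alpha\delta\le2$. Let $\Theta$ be the logarithm of $f(z)/z$ which is real at infinity. Then $\Phi(\sigma)=\sigma+\Theta(e^\sigma)$ has the stated properties. □

For IHT, the need for order $\kappa^2k$ entries is known [1, 11]. The same type of fixed point rules out an improvement by inertia.

**Proposition 4.2.** *If $\tau_*<1$, then*

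$$\alpha\ge\frac\delta{1-\delta^2}\sqrt{\frac ks}\qquad\text{and}\qquad s\ge\frac{\delta^4k}{16(1-\delta)^2}.$$

*Proof.* Let $g,g'$ be unit vectors with equal positive entries on disjoint supports of sizes $k$ and $s$. Take

$$A^TA=I+\delta(gg'^T+g'g^T),\qquad x=g,$$

and let all initial points equal $\delta g'$. Then $u^0=\delta g'+\alpha(1-\delta^2)g$. If the first inequality fails, the iterates remain at $\delta g'$, so $\tau_*\ge1$. The second inequality follows from the first and $\alpha\delta\le2$. □

### 4.2. The convergence rate

Periodic orbits obstruct heavy-ball acceleration on smooth strongly convex functions [5]. Here the objective is quadratic, and the orbits are sustained by thresholding. A small example shows the mechanism.

**Example 4.3.** Let $q=1$, and take Polyak's parameters

$$\beta_1=\beta=\Big(\frac{\delta}{1+\sqrt{1-\delta^2}}\Big)^2,\qquad\alpha=1+\beta.$$

Suppose that $\beta\ge0.76$. Since $\alpha\delta=2\sqrt\beta\ge1/\beta$, some $\lambda\in[1-\delta,1+\delta]$ satisfies $\alpha\lambda=1+\beta-1/\beta$. For $A=\sqrt\lambda I$ and $x=0$, we have $u^p=x^p/\beta-\beta x^{p-1}$.

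Let three coordinates follow three consecutive shifts of the periodic sequence $0,\beta,1,0,-\beta,-1$. The linear update reproduces each nonzero term. In place of each zero it gives a number of modulus $1/\beta-\beta^2<\beta$, which $\mathscr H_2$ removes. Repeating these coordinates gives a nonconvergent run for every even $s$.

For general coefficients, we build an orbit from many frequencies at once.

**Theorem 4.4.** *For every $\Lambda\ge1$ there are $C>0$ and $\delta_0<1$ with the following property. If*

$$\delta_0\le\delta<1,\qquad k\ge(1-\delta)^{-1/2},\qquad k\le s\le\frac{\Lambda k}{(1-\delta)^2},$$

*then, for every $q$, every $\alpha>0$ and all $\beta_1,\dots,\beta_q\in\mathbb R$,*

$$\tau_*\ge1-\frac{C\sqrt{1-\delta}}{\ln(1/(1-\delta))}.$$

*Proof.* Put $L=\ln(1/\varepsilon)$ and $\varrho=C\sqrt\varepsilon/L$, and suppose that $\tau_*<1-\varrho$. The constant $C$ will depend only on $\Lambda$. Below, $c_1,c_2$ are positive absolute constants. We take $\varepsilon$ small in terms of $C$ and $\Lambda$, and all $o(1)$ terms are uniform in the algorithm's parameters.

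Let $\Phi$ be given by Lemma 4.1. That lemma and Proposition 4.2 yield

$$\frac1{3\sqrt\Lambda}\le\alpha\delta\le2.\tag{4.2}$$

*Step 1: most low frequencies are weakly damped.* The Schwarz–Pick lemma gives

$$\frac{|\Phi(\sigma')-\Phi(\sigma)|}{|\Phi(\sigma')+\overline{\Phi(\sigma)}|}\le\frac{|\sigma'-\sigma|}{|\sigma'+\bar\sigma+2\varrho|}.\tag{4.3}$$

Since $\cosh\Phi(0)=1/\delta$, it follows that $\Phi(\varrho)\le2\Phi(0)\le4\sqrt\varepsilon$. Put

$$W(\sigma)=\Phi(\sigma)/\sigma,\qquad\Gamma=4L/C,\qquad\chi(\omega)=\pi/2-\arg\Phi(\mathrm i\omega)\in(0,\pi).$$

Then $W(\varrho)\le\Gamma$, and $|\arg W|<\pi$ on the closed right half-plane without the origin.

The functions $\Phi(\sigma)-\sigma$ and $\sigma\log W(\sigma)$ are bounded and analytic in the right half-plane and continuous up to its boundary. The function $\sqrt W$ has positive real part. Apply Poisson's formula to the first two, and the Poisson inequality for positive harmonic functions to the third. For $r>0$, this gives

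$$W(r)=1+\frac2\pi\int_0^\infty\frac{\operatorname{Re}\Phi(\mathrm i\omega)}{r^2+\omega^2}\,d\omega,\qquad\ln W(r)=\frac2\pi\int_0^\infty\frac{\omega\chi(\omega)}{r^2+\omega^2}\,d\omega,\tag{4.4}$$

$$\sqrt{W(r)}\ge\frac2\pi\int_0^\infty\frac{r\operatorname{Re}\sqrt{W(\mathrm i\omega)}}{r^2+\omega^2}\,d\omega.\tag{4.5}$$

The second identity in (4.4) is a Bode-type integral. The first shows that $1\le W(r)\le\Gamma$ for $r\ge\varrho$.

Let $\mathbb E$ denote the average with respect to $d\omega/\omega$ on $\mathcal I=[\varepsilon^{2/5},\varepsilon^{3/10}]$. This interval lies above $\varrho$ and has logarithmic length $L/10$. Use (4.4) at $r=\varrho$, and average (4.5) over $r\in\mathcal I$. Since $\int_{\mathcal I}(r^2+\omega^2)^{-1}dr\ge0.32/\omega$ for $\omega\in\mathcal I$, we obtain

$$\mathbb E\frac{\operatorname{Re}\Phi(\mathrm i\omega)}\omega\le\frac{10\pi\Gamma}L,\qquad\mathbb E\chi\le\frac{10\pi\ln\Gamma}L=o(1),\qquad\mathbb E\operatorname{Re}\sqrt{W(\mathrm i\omega)}\le5\sqrt\Gamma.$$

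Note that $\operatorname{Re}\sqrt{W(\mathrm i\omega)}=|W(\mathrm i\omega)|^{1/2}\cos(\chi/2)$. By Markov's inequality, there is a set $\mathcal G\subseteq\mathcal I$ of relative logarithmic measure at least $19/20$ on which

$$\chi\le\pi/8,\qquad\operatorname{Re}\Phi(\mathrm i\omega)\le c_1\Gamma\omega/L,\qquad|\Phi(\mathrm i\omega)|\le c_1\Gamma\omega.\tag{4.6}$$

*Step 2: choice of a period.* Let $J=\varepsilon^{-1/20}$, and choose $\theta$ logarithmically uniformly in $[\varepsilon^{2/5},\varepsilon^{7/20}]$. For each $1\le j\le J$, the probability that $j\theta\notin\mathcal G$ is at most $1/10$. Let

$$\mathcal J=\{j\text{ odd}:1\le j\le J,\ j\theta\in\mathcal G\}.$$

By Markov's inequality, $\mathcal J$ carries at least half of the odd harmonic sum up to $J$ with probability at least $4/5$. We may therefore fix $\theta$ so that

$$1\in\mathcal J,\qquad\sum_{j\in\mathcal J}\frac1j\ge\frac{\ln J}4=\frac L{80}.\tag{4.7}$$

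Put $\nu=\lceil\pi/\theta\rceil$, $\omega_j=j\pi/\nu$ and $Y_j=Y(e^{\mathrm i\omega_j})$. For $j\in\mathcal J$, we have $|\omega_j-j\theta|\le J\theta^2=o(\varrho)$. By (4.3),

$$|\Phi(\mathrm i\omega_j)-\Phi(\mathrm ij\theta)|=o(1)\operatorname{Re}\Phi(\mathrm ij\theta).$$

Write $\Phi(\mathrm i\omega_j)=a+\mathrm ib$. Then (4.6) implies

$$0<a\le b/2,\qquad b=o(1),\qquad ab\le2c_1^2\Gamma^2\omega_j^2/L.$$

Let $h_j=\operatorname{Im}\cosh\Phi(\mathrm i\omega_j)$. Taylor expansion gives

$$0<h_j\le2ab,\qquad h_j/3\le b^2/3\le1-\operatorname{Re}\cosh\Phi(\mathrm i\omega_j)=o(1).$$

By (4.1), as $\lambda$ ranges over $[1-\delta,1+\delta]$, the number $Y_j+\alpha\lambda$ takes every value $\alpha\delta h_j(\mathrm i+u)$ with $-1/3\le u\le1/3$. Since $\alpha\delta\le2$, the following holds with $B_0=c_2C^2$. Every complex number $\gamma\ne0$ satisfying

$$|\arg\gamma+\pi/2|\le\tfrac14,\qquad|\gamma|\le\frac{3B_0}{L\omega_j^2}\tag{4.8}$$

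can be written as $w_j/(Y_j+\alpha\lambda_j)$, where $w_j\in[0,1]$ and $\lambda_j\in[1-\delta,1+\delta]$ depend continuously on $\gamma$.

*Step 3: construction of a wave.* Let $j$ run through the odd integers in $(-\nu,\nu]$. Choose $\lambda_j'=\lambda'_{-j}\in\{1-\delta,1+\delta\}$ with $|Y_j+\alpha\lambda'_j|\ge\alpha\delta$. For $|j|\notin\mathcal J$, put $w_j=0$ and $\lambda_j=\lambda_j'$. For $j\in\mathcal J$, choose $w_j=w_{-j}$ and $\lambda_j=\lambda_{-j}$ so that

$$\frac{e^{\mathrm i\omega_1}w_1}{Y_1+\alpha\lambda_1}=\xi-\frac{2\mathrm iB_0}{L\omega_1^2},\qquad\frac{e^{\mathrm i\omega_j}w_j}{Y_j+\alpha\lambda_j}=-\frac{\mathrm iB_0}{L\omega_j^2}\quad(j>1).$$

Here $\xi$ is real and $|\xi|\le\nu/(2\alpha\delta)$. Condition (4.8) holds by (4.2), since $\omega_j=o(1)$ for $j\in\mathcal J$ and $L=o(\nu)$.

Let $G_j$ be the real symmetric $2\times2$ matrix with eigenvalues $\lambda_j,\lambda_j'$ whose eigenvector for $\lambda_j$ is $(\sqrt{w_j},\sqrt{1-w_j})^T$. For $t\in\mathbb Z$, define

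$$Z(t)=\begin{pmatrix}Z_1(t)\\Z_2(t)\end{pmatrix}=\frac1\nu\sum_je^{\mathrm i\omega_j(t+1)}(Y_jI+\alpha G_j)^{-1}\begin{pmatrix}1\\0\end{pmatrix}.\tag{4.9}$$

This sequence is real and satisfies $Z(t+\nu)=-Z(t)$. Its first component is

$$Z_1(t)=\frac{2B_0\nu}{\pi^2L}F(t)+\frac{2\xi}\nu\cos\omega_1t+H(t),\qquad F(t)=\sin\omega_1t+\sum_{j\in\mathcal J}\frac{\sin\omega_jt}{j^2}.$$

The remainder $H$ collects the terms $(1-w_j)/(Y_j+\alpha\lambda_j')$. It is continuous in $\xi$ and satisfies $|H(t)|\le1/(\alpha\delta)$. By the intermediate value theorem, we can choose $\xi$ so that $Z_1(0)=0$.

We claim that $Z_1(t)>1$ for $1\le t<\nu$. Since $F(\nu-t)=F(t)$, it suffices to bound $F$ for $1\le t\le\nu/2$. The terms with $j\le\nu/t$ are nonnegative. The others have total modulus at most $2t/\nu\le\sin\omega_1t$. Hence

$$F(t)\ge\frac{2t}\nu\sum_{j\in\mathcal J,\ j\le\nu/(2t)}\frac1j.$$

If $t\ge L$, use only $j=1$. If $t<L$, then $\nu/(2t)\ge J$, and (4.7) applies. In both cases $F(t)\ge L/(40\nu)$. By (4.2),

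$$Z_1(t)\ge B_0/200-6\sqrt\Lambda\qquad(1\le t<\nu).$$

We fix $C$ so that the right side exceeds one.

*Step 4: the wave is a run of the algorithm.* Identify real two-component sequences satisfying $Z(t+\nu)=-Z(t)$ with $\mathbb R^\nu\times\mathbb R^\nu$, by their values at $t=1,\dots,\nu$. The Fourier multiplier $(G_j)$ defines a real symmetric operator $G$ on this space. It commutes with the shift and has spectrum in $[1-\delta,1+\delta]$.

Since $\nu\le\pi\varepsilon^{-2/5}+1$, we have $k\ge2\nu$. Thus $s=d(\nu-1)+k'$ for some integers $d\ge1$ and $\nu\le k'\le k$. Define an isometry into $\mathbb R^{d\nu+k'}$ by

$$\iota(Z_1,Z_2)=(Z_1/\sqrt d,\dots,Z_1/\sqrt d,Z_2,0),$$

with $d$ copies of $Z_1$. Put $A=(\iota G\iota^T+I-\iota\iota^T)^{1/2}$. All RICs of $A$ are at most $\delta$.

Let $x$ vanish on the first $d\nu$ coordinates and equal a sufficiently large constant on the last $k'$. Set $x^p=x+\iota Z(p+\cdot)$ for $p\ge-q$. These vectors are $s$-sparse. By (3.1) and (4.9),

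$$u^p=x^{p+1}-\iota\big(\Pi(p+1+\cdot),0\big),\qquad\Pi(t)=\frac1\nu\sum_je^{\mathrm i\omega_jt}.$$

The sequence $\Pi$ has modulus one at multiples of $\nu$ and vanishes elsewhere. So $u^p$ has modulus $1/\sqrt d$ at the $d$ coordinates where $x^{p+1}$ vanishes. At the other $s$ coordinates it agrees with $x^{p+1}$ and has larger modulus.

Therefore $x^{p+1}=\mathscr H_s(u^p)$ for all $p\ge0$, while $\|x^p-x\|$ is a positive constant. This contradicts $\tau_*<1$. □

### 4.3. Analysis of the results

Fix $\Lambda\ge102$. Suppose that $k\ge(1-\delta)^{-1/2}$ and

$$k+\frac{100k}{(1-\delta)^2}\le s\le\frac{\Lambda k}{(1-\delta)^2}.$$

Corollary 3.5 and Theorem 4.4 together show that, as $\delta\to1$,

$$\inf_{q,\ \alpha,\ \beta_1,\dots,\beta_q}\tau_*=1-\Theta\Big(\frac1{\sqrt\kappa\,\ln\kappa}\Big).$$

Without inertia, the matrices $\sqrt{1\pm\delta}\,I$ give $\tau_*\ge\delta=1-\Theta(1/\kappa)$. In this regime, constant inertial coefficients therefore recover Polyak's acceleration up to exactly one logarithmic factor.

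The comparison is asymptotic. With our unoptimized constants, the rate (3.3) falls below $\delta$ only when $\kappa$ exceeds roughly $3\cdot10^5$. Theorem 3.4 requires $s>k$ and an RIC of order $2s+k$, so it does not enlarge the known RIC range for $s=k$. The pursuit variant A$^2$HTP of [6] is not treated here.
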